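# Restarted Anderson Mixing Can Cycle Exponentially Close to the Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-AM is a variant of Anderson mixing (AM) that stores one vector pair. Its restarted form is known to attain the conjugate gradient rate in a neighborhood of the minimizer whose size has not been specified. We show that this neighborhood is exponentially small in the worst case. We consider strongly convex functions with a Lipschitz Hessian and condition number $\kappa=L/\mu$, contractive mixing parameters of order $1/L$, and restart thresholds $\tau=\kappa^{-b}$ with $b\ge1/2$ and $\eta\ge1$. For the maximal cycle length $m=\lfloor\kappa^a\rfloor$, the scale-invariant radius of convergence is $\kappa^{-(1-2a+o(1))m}$ if $0<a<1/2$, and $\exp(-\kappa^{1/2+o(1)})$ if $a\ge1/2$. One direction is proved by constructing exact periodic orbits that no restart test prevents. The other is an explicit convergence theorem. The orbits also exist under eigenvalue-based adaptive mixing when $\tau\le\kappa^{-3}$. With a constant contractive mixing parameter and cycle lengths up to a small multiple of $\sqrt\kappa$, they exist for restarted full-memory AM of both types.

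## 1 Introduction

Anderson mixing [3] accelerates a fixed-point iteration by extrapolating from earlier iterates. For the problem $\min_{x\in\mathbb R^d}f(x)$, Wei, Bao, Liu and Yang [1] introduced Min-AM. It keeps one vector pair and evaluates one gradient per step, yet it reproduces the conjugate gradient (CG) method on quadratics. For general $f$, their Theorem 2 shows that a restarted version converges at the CG rate, up to a second-order term, if the initial point is sufficiently close to the minimizer.

The value of such a guarantee depends on the size of the neighborhood. Gradient descent converges from every point of a smooth strongly convex problem. Newton's method converges once the Hessian varies by a small fraction of its least eigenvalue. For restarted AM, neither [1] nor its sequel [2] gives a radius (see [2, Remark 4.6]). One might hope that a finer analysis would give a radius polynomial in the problem parameters. We prove that it cannot. Our contributions are as follows.

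1. We construct smooth strongly convex functions on which restarted Min-AM is periodic. For cycles of length $n$ between a large constant and a small multiple of $\sqrt\kappa$, the orbit lies at distance $\kappa^{O(1)}(O(n^2/\kappa))^n$ from the minimizer. The result covers contractive mixing with $\tau\le\kappa^{-1/2}$ and adaptive mixing with $\tau\le\kappa^{-3}$, for every $\eta\ge1$.
2. For contractive mixing, we prove convergence within an explicit radius. When $\tau$ is a fixed negative power of $\kappa$ in the above range, the two bounds have the same leading exponent for $m=\lfloor\kappa^a\rfloor$ with $a<1/2$. For longer cycles the exponents differ by a factor $O(\log\kappa)$.
3. We show that more memory does not remove the obstruction. For a constant contractive mixing parameter and $n$ as above, a single function traps restarted Type-I AM, restarted Type-II AM and classical vector extrapolation.

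**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $\Delta x_k=x_{k+1}-x_k$. The $j$-th coordinate vector is $e_j$. The $j$-th coordinate of an iterate $y_k$ is $[y_k]_j$.

## 2 Related work

Full-memory AM is essentially a Krylov method on linear problems [4]. On nonlinear problems, local convergence is known under a bound on the extrapolation coefficients [5] or under restart tests [1, 2]. The sensitivity of extrapolation to perturbations is well recognized. It motivates regularization [6], coefficient constraints [7] and restarts based on error monitoring [8]. These analyses give sufficient conditions for good behavior.

The closest negative results concern windowed AM. Mai and Johansson [9] found a scalar problem on which AM with memory one approaches a cycle. Quartz, Liu and De Sterck [10] determined the threshold for global convergence at memory one, and obtained divergence for every larger memory. As in our examples, their extrapolated residual vanishes while the true residual does not. Lerman and Zhang [11, Proposition S7.2] obtained divergence from arbitrarily close starting points by selecting among non-unique weights. In our examples the weights are unique and the restart tests are in force. To our knowledge, no earlier result determines how the radius depends on $\kappa$ and $m$.

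We use several known ideas. The model problem is a tridiagonal quadratic in the style of [16]. Symmetric cycles were used against the heavy-ball method in [12]. We close our orbit with the Halmos dilation [13]; dilations also appear in the linear examples of [11]. The convergence proof uses the CG potential of Karimi and Vavasis [14]. It also follows the principle, familiar from finite-precision CG [15], of relying only on local orthogonality.

## 3 Main results

### 3.1 The restarted Min-AM

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is twice differentiable, $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and $\nabla^2f$ is $\hat\kappa$-Lipschitz.

Let $x^*$ be the minimizer, $A=\nabla^2f(x^*)$ and $\kappa=L/\mu$. We measure distance by the scale-invariant quantity
$$\varepsilon(x)=\hat\kappa\|x-x^*\|/\mu .$$
The *radius of convergence* $R$ of a method is the supremum of all $\varrho$ such that the method converges whenever $\varepsilon(x_0)\le\varrho$, in every dimension and for every $f$ satisfying Assumption 1 with the given $\mu,L$.

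A *cycle* is the run between two restarts, and we number its iterates from $0$. Let $r_k=-\nabla f(x_k)$, $p_0=q_0=0$, $\bar x_0=x_0$ and $\bar r_0=d_0=r_0$. For $k\ge1$, Min-AM forms
$$p_k=\Delta x_{k-1}-\zeta_kp_{k-1},\qquad q_k=\Delta r_{k-1}-\zeta_kq_{k-1},\tag{1}$$
where $\zeta_1=0$ and $\zeta_k=p_{k-1}^\top\Delta r_{k-1}/p_{k-1}^\top q_{k-1}$ for $k\ge2$. Given $m\ge1$, $\tau\in(0,1)$ and $\eta>0$, the index $k$ is *accepted* if
$$k\le m,\qquad |p_k^\top q_k|\ge\tau|p_1^\top q_1|,\qquad \|r_k\|\le\eta\|r_0\|.\tag{2}$$
Otherwise a new cycle starts at $x_k$. For an accepted $k\ge1$, set $\Gamma_k=p_k^\top r_k/p_k^\top q_k$ and
$$\bar x_k=x_k-\Gamma_kp_k,\qquad \bar r_k=r_k-\Gamma_kq_k,\qquad d_k=\bar r_k-\frac{q_k^\top\bar r_k}{p_k^\top q_k}\,p_k .\tag{3}$$
The index $0$ is always accepted. After each accepted index, the next iterate is $x_{k+1}=\bar x_k+\beta_kd_k$.

A *mixing rule* determines $\beta_k$ from the inner products of the vectors $x_j-x_0$ and $r_j$, $j\le k$, of the current cycle. We consider two kinds.

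- A *contractive* rule takes values in $\mathcal I=[\frac1{2L},\frac2{L+\mu}]$. This includes the constants $1/L$ and $2/(L+\mu)$.
- An *adaptive* rule has $\beta_0\in\mathcal I$. Each later $\beta_k$ either lies in $\mathcal I$ or equals $2/(\tilde\mu+\tilde L)$, where $\tilde\mu,\tilde L$ are the extreme eigenvalue estimates of [1] from the current cycle.

We need one fact about these estimates. On a quadratic with Hessian $H$, they are the Ritz values of $H$, in the $H$-inner product, on a Krylov space generated by $r_0$ [1, Appendix D.2].

### 3.2 Periodic orbits near the minimizer

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta\ge1$, and let $n$ be an integer with $C\le n\le\min\{m,\sqrt\kappa/C\}$. Suppose that either*

*(a) the mixing rule is contractive and $\tau\le\kappa^{-1/2}$, or*

*(b) the mixing rule is adaptive and $\tau\le\kappa^{-3}$.*

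*Then there are a $C^\infty$ function $f$ on $\mathbb R^{2n}$ satisfying Assumption 1 and a point $x_0\ne x^*$ with*
$$\varepsilon(x_0)\le\kappa^{13}\left(2^{11}n^2/\kappa\right)^n,\tag{4}$$
*from which restarted Min-AM is periodic with period $2n+2$.*

The proof is in Appendix A. The idea is that Min-AM probes along $d_k$ with the short step $\beta_k$ and then extrapolates to the CG step $\alpha_k$. If $\alpha_k\gg\beta_k$ throughout a cycle, all evaluated points lie exponentially close to one hyperplane. An exponentially small perturbation of a quadratic can then misrepresent the curvature across that hyperplane. The method solves the wrong quadratic exactly, and we arrange that the solution is a mirror image of the starting point.

**Remark 1.** The residuals at the first $n+1$ points of each cycle are exactly those of a quadratic with spectrum in $[\mu,L]$. They contain no evidence of nonlinearity. One can also append decoupled quadratic coordinates on which $x_0$ vanishes. This meets the convention $m\le d$ of [1] and makes $\mu,L$ the extreme eigenvalues of $A$.

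Theorem 1 concerns small $\tau$, as used in practice: the logistic regression experiments of [1] take $10^{-16}$ and $10^{-32}$. A larger threshold gives up acceleration even on quadratics.

**Proposition 1.** *Let $\kappa>6$, $\tau\ge4/\kappa$, $\eta\ge1$, and let $\beta_k\equiv\beta\in\mathcal I$. There are a quadratic on $\mathbb R^2$ with eigenvalues $\mu,L$ and a starting point for which every cycle has two steps and $\|r_2\|\ge(1-6/\kappa)\|r_0\|$.*

Taking $\eta<1-2/\kappa$ does not help either. Started along an eigenvector with eigenvalue $\mu$, the method then restarts at every step and reduces to gradient descent.

### 3.3 A nearly matching convergence guarantee

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let all $\beta_k\in\mathcal I$, and put $W=2\kappa/\tau$. If the initial point satisfies*
$$\varepsilon(x_0)\le W^{-C}\left(1+\frac{C\sqrt\kappa\,\log W}{m}\right)^{-2m},\tag{5}$$
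*then restarted Min-AM converges to $x^*$. Moreover, in each cycle and for each accepted $k$,*
$$\|x_{k+1}-x^*\|_A^2\le\min\left\{1-\frac1{4\kappa},\ 2\Big(1-\frac1{3\sqrt\kappa}\Big)^k\right\}\|x_0-x^*\|_A^2 ,\tag{6}$$
*where $x_0$ is the first point of that cycle.*

The proof is in Appendix B. Together, the two theorems locate the radius.

**Corollary 1.** *Fix $a>0$ and $b\ge1/2$. Let $m=\lfloor\kappa^a\rfloor$, $\tau=\kappa^{-b}$ and $\eta\ge1$, and use any contractive rule. As $\kappa\to\infty$,*
$$\log(1/R)=(1-2a+o(1))\,m\log\kappa\qquad\text{if }a<1/2,$$
$$\Omega(\sqrt\kappa)\le\log(1/R)\le O(\sqrt\kappa\log\kappa)\qquad\text{if }a\ge1/2 .$$

*Proof.* For $a<1/2$, take logarithms in (4) with $n=m$ and in (5). For $a\ge1/2$, use $n=\lfloor\sqrt\kappa/C\rfloor$ in (4), and the inequality $(1+x/m)^{2m}\le e^{2x}$ in (5). ∎

**Remark 2.** In the worst case, CG needs order $\sqrt\kappa$ steps to reduce the error by a constant factor. In the setting of Corollary 1, permitting cycles of that length already forces $R\le e^{-\Omega(\sqrt\kappa)}$.

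### 3.4 Methods with more memory

Fix a constant $\beta\in\mathcal I$. An *extrapolation cycle of length $n$* computes
$$x_{k+1}=\bar x_k+\beta\bar r_k,\qquad(\bar x_k,\bar r_k)=\sum_{j\le k}\theta_{kj}(x_j,r_j),\qquad\sum_{j\le k}\theta_{kj}=1,$$
for $k=0,\dots,n$, and restarts at $x_{n+1}$. A fixed schedule selects one of three kinds of step for each $k$:

- a plain step, with $\theta_{kk}=1$ and all other weights zero;
- a Type-I step, with $\bar r_k\perp x_j-x_0$ for all $j\le k$;
- a Type-II step, with $\|\bar r_k\|$ minimal.

The last step must be of Type I or II. This class contains restarted AM of both types and alternating Anderson–Picard schemes. It also contains minimal polynomial extrapolation and reduced rank extrapolation in cycling mode.

**Theorem 3.** *There is an absolute constant $C$ such that, for $C\le n\le\sqrt\kappa/C$ and $\beta\in\mathcal I$, one $C^\infty$ function on $\mathbb R^{2n}$ satisfying Assumption 1 and one point $x_0\ne x^*$ satisfying (4) give period $2n+2$ for every such schedule. The same pair gives period $2n+2$ for the safeguarded restarted Type-I AM of [2] with mixing parameter $\beta$, for any $m\ge n$, $\tau\le\kappa^{-1/2}$ and $\eta\ge1$.*

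## 4 Conclusion

With contractive mixing and a small restart threshold, the local convergence theory of restarted Min-AM cannot be extended to a neighborhood of polynomial size. In the setting of Corollary 1, we determined the leading exponent of the radius for $m=\lfloor\kappa^a\rfloor$ with $a<1/2$, and its order up to a logarithm for longer cycles. The obstruction comes from extrapolating far beyond short probing steps, and it persists when the whole cycle is stored.

## A Details of the periodic orbits

Multiplying $f$ by a constant and dividing the mixing parameters by it changes neither the iterates nor $\varepsilon$. In A.1–A.4 we therefore normalize
$$\mu=\frac1{64n^2},\qquad L=\kappa\mu,\qquad\gamma:=\frac{32}L=\frac{2^{11}n^2}\kappa .$$
We assume $C\le n\le\sqrt\kappa/C$ with $C$ large. In particular $L\ge128$ and $\gamma\le1/4$.

### A.1 The model problem

Let $t=4^{-1/(n-1)}$ and $c\in[1/n,L/4]$. Define $B\in\mathbb R^{(n-1)\times n}$ by $(By)_j=y_j-ty_{j+1}$, and put
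$$M=B^\top B,\qquad H=M+ce_1e_1^\top,\qquad v=(1,t^{-1},\dots,t^{-(n-1)})^\top .$$
Then $Mv=0$, $v_1=1$ and $v_n=4$. The *model problem* is to minimize $\frac12y^\top Hy-ce_1^\top y$ from $y_0=0$. Its residual is $\hat r(y)=ce_1-Hy$, and its solution is $v$.

**Lemma 1.**

*(i) The eigenvalues of $M$ are simple. The nonzero ones lie in $[n^{-2},4]$ and have eigenvectors $z$ with $z_1>0$ and $|z_{n-j}|\le(2j+1)z_1$ for $0\le j<n$.*

*(ii) $2\mu I\preceq H\preceq(4+c)I$.*

*(iii) CG on the model has residuals $\bar r_k=\sigma_ke_{k+1}$ for $k<n$, with $c=\sigma_0>\dots>\sigma_{n-1}\ge1/(8n)$ and $\sigma_1<1$. Its directions $d_k$ have nonnegative entries. Its step sizes satisfy $\alpha_0=1/(1+c)$ and $1/2\le\alpha_k\le32n$ for $1\le k<n$.*

*Proof.* (i) The matrix $BB^\top$ is tridiagonal Toeplitz, with diagonal $1+t^2$ and off-diagonal $-t$. Its eigenvalues are $(1-t)^2+4t\sin^2(\theta/2)\in[n^{-2},4]$, where $\theta=i\pi/n$ and $1\le i<n$. The corresponding eigenvectors of $M$ are
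$$z_j=\sin j\theta-t\sin(j-1)\theta .$$
Now use $z_1=\sin\theta$ and $|\sin(n-j)\theta|=|\sin j\theta|\le j\sin\theta$.

(ii) For $y\in\mathbb R^n$ we have $y_j=t^{1-j}y_1-\sum_{i<j}t^{i-j}(By)_i$, and all these powers of $t$ are at most $4$. By Cauchy–Schwarz,
$$y_j^2\le16(1/c+j-1)\,y^\top Hy\le32n\,y^\top Hy .$$
Summing over $j$ gives the lower bound. The upper bound follows from (i).

(iii) The matrix $H$ is tridiagonal and the initial residual is $ce_1$. Hence the numbers $1/\alpha_k$ are the pivots of Gaussian elimination on $H$, and $\sigma_{k+1}=t\alpha_k\sigma_k$. Put $\delta_0=c$ and $\delta_{k+1}=t^2\delta_k/(1+\delta_k)<1$. Then
$$1/\alpha_k=1+\delta_k\quad(k\le n-2),\qquad1/\alpha_{n-1}=\delta_{n-1},\qquad\sigma_k=t^{-k}\delta_k .$$
The recurrence $1/\delta_{k+1}=t^{-2}(1/\delta_k+1)$ gives $1/\delta_k\le2nt^{-2k}$, and the stated bounds follow. Nonnegativity follows from $d_k=\bar r_k+(\sigma_k/\sigma_{k-1})^2d_{k-1}$. ∎

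### A.2 Closing the orbit

The next lemma builds a symmetric function that imitates the model on a hyperplane and maps the starting point to the model's solution by a reflection.

**Lemma 2.** *Let $w\ne0$ satisfy $|w_j|\le\gamma|w_{j+1}|$ for all $j<n$. Then $w$ can be scaled so that $w^\top v=-1$, and after this scaling $|w_n|\le3/8$. Let $Z$ be a subspace of $w^\perp$, let $\kappa^{-2}\le s\le1$, and let $|\omega|\le\gamma^{n-2}$.*

*There are a $C^\infty$ function $f$ on $\mathbb R^{2n}$ satisfying Assumption 1 with $x^*=0$, an orthogonal involution $U$, and a point $x_0$ satisfying (4), such that*
$$f\circ U=f,\qquad Ux_0=x_0+(v,0).$$
*Moreover,*
$$-\nabla f(x_0+(y,0))=(\hat r(y),0)\tag{7}$$
*whenever $y\in Z$, and whenever $w^\top y=\omega$ and $\operatorname{dist}(y,Z)\ge s$.*

*Proof.* Since $\gamma\le1/4$ and $0<v_j\le v_n=4$, we have $|w^\top v|\ge\frac83|w_n|$. This justifies the scaling. For every other eigenvector $z$ of $M$, Lemma 1(i) gives
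$$|w^\top z|\le\tfrac38z_1\sum_{j\ge0}(2j+1)4^{-j}=\tfrac56z_1 .$$

*The reflection.* Define a symmetric matrix $F$ by $Fz=(w^\top z/z_1)z$ for each eigenvector $z$ of $M$. Then $F$ commutes with $M$, and
$$Fe_1=w,\qquad Fv=-v,\qquad -I\preceq F\preceq\tfrac56I .$$
Let $S=(I-F^2)^{1/2}$, and let $P$ be the orthogonal projector onto $v$. Then $SP=PS=0$. Set
$$U=\begin{pmatrix}F&S\\S&-F\end{pmatrix},\qquad N=\begin{pmatrix}M&0\\0&M+P\end{pmatrix},\qquad u=(e_1,0),\qquad\tilde u=Uu=(w,Se_1).$$
The matrix $U$ is an orthogonal involution that commutes with $N$ and exchanges $u$ and $\tilde u$. It therefore commutes with
$$A=N+cuu^\top+c\tilde u\tilde u^\top .$$
Since $N+cuu^\top=\operatorname{diag}(H,M+P)$, Lemma 1 gives $2\mu I\preceq A\preceq(4+2c)I$.

Put $x_0=-cA^{-1}u$. Direct multiplication gives
$$-A(x_0+(y,0))=(\hat r(y),0)-c(w^\top y)\tilde u .\tag{8}$$
For $y=v$, this reads $A(x_0+(v,0))=-c\tilde u=AUx_0$. Hence $Ux_0=x_0+(v,0)$.

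*The perturbation.* We cancel the last term of (8) when $w^\top y=\omega$. To keep the two mirror-image cycles apart, let
$$\ell=(I-U)\big((I-F)^{-1}w,\,0\big).$$
Then $U\ell=-\ell$, $\ell^\top(y,0)=w^\top y$ and $\|\ell\|\le12$. Applying $\ell^\top$ to $Ux_0=x_0+(v,0)$ gives $\ell^\top x_0=1/2$.

Fix a smooth function $\chi$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Let $\Pi$ be the orthogonal projector onto $Z^\perp\times\{0\}$. Define
$$h(x_0+\xi)=-c\omega\,(\tilde u^\top\xi)\,\chi(\tilde u^\top\xi)\,\chi(\ell^\top\xi)\,\big(1-\chi(\|\Pi\xi\|/s)\big),$$
$$f(x)=\tfrac12x^\top Ax+h(x)+h(Ux).$$
Clearly $f\circ U=f$. Since $\ell^\top(0-x_0)=-1/2$, the function $h$ vanishes near $0$. Thus $\nabla f(0)=0$ and $\nabla^2f(0)=A$.

Let $x=x_0+(y,0)$, with $y$ as in the statement, and note that $|\omega|<1/8$.

- Since $\ell^\top(Ux-x_0)=-1-w^\top y$, the function $h\circ U$ vanishes near $x$.
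- If $y\in Z$, then $h$ vanishes near $x$, and $w^\top y=0$.
- If $w^\top y=\omega$ and $\operatorname{dist}(y,Z)\ge s$, all three cutoff factors equal $1$ near $x$. Hence $\nabla h(x)=-c\omega\tilde u$.

In both cases, (8) gives (7).

*The size of the perturbation.* By the product rule, $\|\nabla^2f-A\|$ and $\|\nabla^3f\|$ are everywhere at most $\hat\kappa:=C_0c|\omega|/s^3$, with $C_0$ absolute. Each of $C_0$, $c$, $1/\mu$ and $1/\gamma$ is at most $\kappa$. Therefore
$$\hat\kappa/\mu\le\kappa^{11}\gamma^n=(2^{11}n^2)^{11}\gamma^{n-11}\le1$$
for $n\ge C$. It follows that $\mu I\preceq\nabla^2f\preceq(4+2c+\mu)I\preceq LI$. Finally, $\|x_0\|\le c/(2\mu)\le\kappa^2$, which gives (4). ∎

### A.3 Proof of Theorem 1

Take $c=1/n$ in case (a) and $c=L/4$ in case (b). Run Min-AM on the model with the given rule, and call the iterates $y_k$. Induction in (1) and (3) shows that $\bar y_k$, $\bar r_k$ and $d_k$ are the CG iterates, residuals and directions. It also shows that
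$$y_{k+1}=\bar y_k+\beta_kd_k,\qquad p_{k+1}=\beta_kd_k,\qquad q_{k+1}=-Hp_{k+1}\qquad(k<n).$$
In particular $\bar y_n=v$ and $\bar r_n=d_n=0$, so $y_{n+1}=v$.

In case (b), the largest Ritz value is at least $H_{11}=1+c\ge L/4$, and all Ritz values lie in $(0,L/2]$. So in both cases
$$\frac1{2L}\le\beta_k\le\frac8L=\frac\gamma4\le\frac1{16},\qquad\beta_0\le\frac2L .$$

*The indices $1,\dots,n$ are accepted.* We have $|p_{k+1}^\top q_{k+1}|=\beta_k^2\sigma_k^2/\alpha_k$. By Lemma 1(iii),
$$\frac{|p_{k+1}^\top q_{k+1}|}{|p_1^\top q_1|}\ge\frac{2^{-15}}{n^3c^2(1+c)}\qquad(k<n).\tag{9}$$
In case (a), the right side is at least $2^{-16}/n\ge\kappa^{-1/2}$. In case (b), it is at least $2^8n^3/\kappa^3$. So the second test in (2) passes.

Since $\beta_0\|H\|\le1$, we have $\|r_1\|\le\|r_0\|$. For $1\le k<n$, the inequality $\beta_k\le\alpha_k$ makes $r_{k+1}$ a convex combination of $\bar r_k$ and $\bar r_{k+1}$. So the third test passes as well.

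*The hyperplane.* Define $w$ through the numbers $\lambda_k=w^\top d_k$, by
$$\lambda_0=0,\qquad\lambda_1\ne0,\qquad\beta_{k+1}\lambda_{k+1}=-(\alpha_k-\beta_k)\lambda_k\quad(1\le k\le n-2).$$
Since $y_{k+2}-y_{k+1}=(\alpha_k-\beta_k)d_k+\beta_{k+1}d_{k+1}$, we obtain
$$w_1=0,\qquad w^\top y_2=\dots=w^\top y_n=\omega:=\beta_1\sigma_1w_2 .$$
The numbers $\lambda_1,\lambda_2,\dots$ alternate in sign and satisfy $|\lambda_k|\le\frac47\gamma|\lambda_{k+1}|$. From $\sigma_kw_{k+1}=\lambda_k-(\sigma_k/\sigma_{k-1})^2\lambda_{k-1}$ we get
$$|\lambda_k|\le\sigma_k|w_{k+1}|\le\tfrac87|\lambda_k| .$$
As $\sigma_k$ decreases, this implies $|w_k|\le\gamma|w_{k+1}|$. Scale $w$ as in Lemma 2. Then $|\omega|\le|w_2|\le\gamma^{n-2}$.

Take $Z=\mathbb Re_1$ and $s=\beta_1\sigma_1\in[\kappa^{-2},1]$. We have $y_0,y_1\in Z$. For $2\le k\le n$, nonnegativity of the directions and $\alpha_1\ge\beta_1$ give $[y_k]_2\ge s$. Lemma 2 now provides $f$, $U$ and $x_0$ such that (7) holds at $y_0,\dots,y_n$.

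*The orbit.* By induction, Min-AM applied to $f$ produces $x_k=x_0+(y_k,0)$ for $k\le n+1$. In particular $x_{n+1}=Ux_0\ne x_0$.

Since $\Delta x_n=-\Gamma_np_n$, the vector $p_{n+1}$ is a multiple of $p_n$. By (1), $q_{n+1}\perp p_n$. Hence $p_{n+1}^\top q_{n+1}=0$, and the method restarts at $Ux_0$ whatever the value of $m\ge n$.

The method and its mixing rule are invariant under orthogonal maps, and $f\circ U=f$. The second cycle is therefore the image of the first under $U$. It ends with a restart at $U^2x_0=x_0$. ∎

### A.4 Proof of Theorem 3

Take $c=1/n$, so that $\|H\|\le5$, and let $w$ be a nonzero multiple of $(I-\beta H)^{-1}e_n$. With $w_0=0$, we have
$$(1-\beta H_{jj})w_j+\beta t(w_{j-1}+w_{j+1})=0\qquad(j<n).$$
Since $H_{jj}\le2$, induction gives $|w_j|\le2\beta|w_{j+1}|\le\gamma|w_{j+1}|$. Scale $w$ as in Lemma 2, and put
$$\omega=\beta cw_1,\qquad Z=\{0\},\qquad s=\kappa^{-2}.$$
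These choices do not depend on the schedule. It remains to verify the hypotheses of (7) along every schedule.

Run any schedule on the model. We claim that $y_1,\dots,y_k$ span $\mathcal K_k=\operatorname{span}(e_1,\dots,e_k)$ for $k\le n$. This holds for $k=1$. If it holds for some $k<n$, then $y_{k+1}\in\mathcal K_{k+1}$ and $[y_{k+1}]_{k+1}=\beta t[\bar y_k]_k$. So it suffices to show $[\bar y_k]_k\ne0$.

For a plain step this is part of the induction hypothesis. For the other steps, $\bar r_k$ is orthogonal to $\mathcal K_k$ or to $H\mathcal K_k$. If $[\bar y_k]_k=0$, then $\bar r_k\in\mathcal K_k$, and positive definiteness forces $\bar r_k=0$. This is impossible because $v\notin\mathcal K_k$. The claim follows. Consequently all weights are unique, and the last step gives $y_{n+1}=v$.

For $k<n$ we have $[\bar y_k]_n=0$ and $y_{k+1}=(I-\beta H)\bar y_k+\beta ce_1$. Hence $w^\top y_{k+1}=\omega$.

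Moreover $\|\bar r_k\|\le c$. This holds by induction for plain steps, by Lemma 1(iii) for Type-I steps, and by minimality for Type-II steps. Thus $\|\hat r(y_{k+1})\|\le(1-\beta\mu)c$, and
$$5\|y_{k+1}\|\ge\|Hy_{k+1}\|\ge\beta\mu c\ge\frac1{2\kappa n}\ge5s .$$
So (7) holds at $y_0,\dots,y_n$. The first cycle on $f$ ends at $Ux_0$, and by symmetry the second ends at $x_0$.

The safeguarded Type-I method of [2] uses the tests (2), with $q_k$ made orthogonal to all earlier $p_j$ of the cycle. On the model, $p_{k+1}\in\mathcal K_{k+1}$ is $H$-orthogonal to $\mathcal K_k$ and has $(k+1)$-th coordinate $\beta\sigma_k$. Hence $p_{k+1}=\beta d_k$, with $d_k$ the CG direction, and (9) applies. The residual test passes by the bound above. At index $n+1$, the vector $p_{n+1}$ lies in $\mathbb R^n\times\{0\}$, while $q_{n+1}$ is orthogonal to that space. This forces the restart. ∎

### A.5 Proof of Proposition 1

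Let $t=(\kappa-1)/(\kappa+1)$. Take the Hessian $\frac{L+\mu}2\begin{pmatrix}1&-t\\-t&1\end{pmatrix}$ and $r_0=e_1$. Then
$$\alpha_0=\frac2{L+\mu},\qquad\bar r_1=te_2,\qquad\frac1{\alpha_1}=\frac{1-t^2}{\alpha_0}\le2\mu .$$
Index $1$ is accepted. Index $2$ is not, because
$$|p_2^\top q_2|/|p_1^\top q_1|=t^2(1-t^2)<4/\kappa .$$
The method restarts with $r_2=t(1-\beta/\alpha_1)e_2$, whose norm is at least $(1-2/\kappa)(1-4/\kappa)$. The next cycle is the same with the two coordinates exchanged. ∎

## B Details of the convergence guarantee

We prove Theorem 2 by showing that Min-AM satisfies the local CG relations up to a small error. That error is amplified by about $\alpha_j/\beta_j$ in step $j$, and a potential function bounds the product of these factors.

### B.1 Setting

Consider one cycle. By translating and rescaling, assume $x^*=0$, $L=1$, $\mu=1/\kappa$ and $\|x_0\|_A=1$. Write $\varepsilon=\varepsilon(x_0)$ and
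$$\nu_j=r_j+Ax_j,\qquad g_j=q_j+Ap_j,\qquad\rho_j=\|\bar r_j\|^2,\qquad E_j=\|\bar x_j\|_A^2 .$$
Since $\|x_0\|\ge1$, we have $\hat\kappa\le\varepsilon\mu$. Hence $\|\nu_j\|\le\frac\varepsilon2\|x_j\|_A^2$.

Let $\delta=W^{-K}$, where $K$ is a large absolute constant. In this appendix, $\mathcal O(Y)$ denotes a quantity of norm at most $W^{C'}Y$, where $C'$ is absolute and depends neither on $K$ nor on the index. A positive number is *not small* if its reciprocal is $\mathcal O(1)$. Only finitely many exponents $C'$ occur below. We can therefore choose $K$ last, so that every $\mathcal O(\delta)$ term is negligible against the numbers that are not small.

We assume
$$\varepsilon\le\delta^2/G,\qquad G=\big(1+C_1\sqrt\kappa\log W/m\big)^{2m},\tag{10}$$
where $C_1$ is the absolute constant found in Step 3. The induction hypothesis is
$$\|x_j\|_A\le1,\qquad\|p_j\|_A\le3,\qquad\|g_j\|\le\delta\qquad(j\le k).\tag{11}$$
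It holds for $k=0$. Supposing that it holds for an accepted $k$, we prove (6) for $k$ and (11) for $k+1$.

### B.2 Proof of Theorem 2

**Step 1: relations for $j\le k$.** By (2) and strong convexity,
$$|p_j^\top q_j|\ge\tau\mu\beta_0^2\|r_0\|^2\ge\tau\mu^3/4\qquad(1\le j\le k).$$
So $\Gamma_j$, $\bar x_j$, $\bar r_j$, $d_j$ and $x_{j+1}$ are all $\mathcal O(1)$, where $\Gamma_0=0$. Since $\bar r_j+A\bar x_j=\nu_j-\Gamma_jg_j$,
$$\bar r_j=-A\bar x_j+\mathcal O(\delta),\qquad r_{j+1}=\bar r_j-\beta_jAd_j+\mathcal O(\delta).\tag{12}$$
By (3), $p_j^\top\bar r_j=0$ and $q_j^\top d_j=0$. Thus $p_j^\top Ad_j=g_j^\top d_j=\mathcal O(\delta)$. Since $\bar r_j-d_j$ is an $\mathcal O(1)$ multiple of $p_j$,
$$d_j^\top\bar r_j=\rho_j,\qquad\bar r_j^\top Ad_j=\|d_j\|_A^2+\mathcal O(\delta),\qquad\|d_j\|_A^2\le\|\bar r_j\|_A^2+\mathcal O(\delta).\tag{13}$$
For $j\ge1$, (12) gives $\zeta_{j+1}+\Gamma_j=p_j^\top r_{j+1}/p_j^\top q_j=\mathcal O(\delta)$. Consequently, for all $j\le k$,
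$$p_{j+1}=\beta_jd_j-(\zeta_{j+1}+\Gamma_j)p_j=\beta_jd_j+\mathcal O(\delta).\tag{14}$$

**Step 2: CG relations for $j<k$.** By (11) and (14),
$$-p_{j+1}^\top q_{j+1}=\beta_j^2\|d_j\|_A^2+\mathcal O(\delta).$$
Hence $\|d_j\|_A^2$ is not small. By (13) and (12), neither $\rho_j$ nor $E_j$ is small. Put $\alpha_j=\rho_j/\|d_j\|_A^2$. Then (13) gives $1/2\le\alpha_j\le\kappa$.

Substituting (12)–(14) into (3) gives, in turn,
$$\begin{aligned}
\Gamma_{j+1}&=1-\alpha_j/\beta_j+\mathcal O(\delta),&\bar x_{j+1}&=\bar x_j+\alpha_jd_j+\mathcal O(\delta),\\
\bar r_{j+1}&=\bar r_j-\alpha_jAd_j+\mathcal O(\delta),&E_{j+1}&=E_j-\alpha_j\rho_j+\mathcal O(\delta).
\end{aligned}\tag{15}$$
By (13), both $d_j^\top\bar r_{j+1}$ and $\bar r_j^\top\bar r_{j+1}$ are $\mathcal O(\delta)$. Therefore
$$d_{j+1}=\bar r_{j+1}-\frac{\bar r_{j+1}^\top Ad_j}{\|d_j\|_A^2}d_j+\mathcal O(\delta)=\bar r_{j+1}+\frac{\rho_{j+1}}{\rho_j}d_j+\mathcal O(\delta).\tag{16}$$
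Each step lowers $E_j$ by an amount that is not small, and $E_0=1$. Hence $E_k\le1$ and $k=\mathcal O(1)$.

**Step 3: the sum of the step sizes.** Put $s_0=0$ and $s_{j+1}=d_j/\rho_j$ for $j<k$. Define
$$z_j=\bar x_j+E_js_j,\qquad\Psi_j=E_j+\mu\|z_j\|^2 .$$
For $j<k$, the relations (12), (15) and (16) give the following, each up to $\mathcal O(\delta)$:
$$s_{j+1}=s_j+\frac{\bar r_j}{\rho_j},\qquad z_{j+1}=z_j+\frac{E_j\bar r_j}{\rho_j},\qquad\bar r_j^\top s_j=0,\qquad\bar r_j^\top z_j=-E_j .$$
Expanding the products, we obtain
$$\|z_{j+1}\|^2=\|z_j\|^2-E_j^2/\rho_j+\mathcal O(\delta),\qquad s_{j+1}^\top z_{j+1}=s_j^\top z_j+\mathcal O(\delta).$$
Since $s_0=0$ and $k=\mathcal O(1)$, we have $s_j^\top z_j=\mathcal O(\delta)$. From $\bar x_j=z_j-E_js_j$ it follows that $\|z_j\|^2\le\|\bar x_j\|^2+\mathcal O(\delta)$. Thus $\Psi_j\le2E_j+\mathcal O(\delta)$.

The arithmetic–geometric mean inequality gives $\alpha_j\rho_j+\mu E_j^2/\rho_j\ge2\sqrt{\mu\alpha_j}\,E_j$. Therefore
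$$\Psi_{j+1}\le(1-\sqrt{\mu\alpha_j})\Psi_j+\mathcal O(\delta)\le\big(1-\tfrac12\sqrt{\mu\alpha_j}\big)\Psi_j\qquad(j<k).\tag{17}$$
The last inequality holds because $\sqrt{\mu\alpha_j}\,\Psi_j$ is not small.

Now $\Psi_0\le2$ and $\mu\alpha_j\le1$. If $k\ge1$, then $\Psi_{k-1}\ge E_{k-1}$ is not small. Taking logarithms in (17) for $j\le k-2$, and bounding the last term separately, gives
$$\sum_{j<k}\sqrt{2\alpha_j}\le C_1\sqrt\kappa\log W\tag{18}$$
for an absolute constant $C_1$ independent of $K$.

**Step 4: the new iterate.** By (12) and (13),
$$\begin{aligned}
\|x_{k+1}\|_A^2&=E_k-2\beta_k\rho_k+\beta_k^2\|d_k\|_A^2+\mathcal O(\delta)\\
&\le\|(I-\beta_kA)\bar x_k\|_A^2+\mathcal O(\delta)\le(1-\mu/2)^2E_k+\mathcal O(\delta).
\end{aligned}$$
Since $E_k\le1$, this is at most $1-\mu/4$. For $k\ge1$ it is also at most $\Psi_k+\mathcal O(\delta)$. Absorb the error as in (17) with $j=k-1$, and use $\frac12\sqrt{\alpha_j}\ge\frac13$. This proves (6).

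By (14), $p_{k+1}=x_{k+1}-\bar x_k+\mathcal O(\delta)$. Hence $\|p_{k+1}\|_A\le3$.

**Step 5: the amplification.** From (1) we have the exact recurrence
$$g_{j+1}=\nu_{j+1}-\nu_j-\zeta_{j+1}g_j,$$
and $\|\nu_{j+1}-\nu_j\|\le\varepsilon$ for $j\le k$. For $1\le j\le k$, Step 1, (15) and $\beta_{j-1}\ge1/2$ give
$$|\zeta_{j+1}|\le\max\{1,2\alpha_{j-1}\}+\mathcal O(\delta)\le\big(1+\sqrt{2\alpha_{j-1}}\big)^2 .$$
Since $k\le m$, the arithmetic–geometric mean inequality, (18) and (10) yield
$$\|g_{k+1}\|\le(k+1)\,\varepsilon\prod_{j<k}\big(1+\sqrt{2\alpha_j}\big)^2\le(k+1)\,\varepsilon G=\mathcal O(\delta^2)\le\delta .$$
This completes the induction.

Finally, consider the whole run. By (6), each cycle multiplies the squared $A$-norm of the error by at most $1-1/(4\kappa)$. So at every restart point, $\varepsilon(\cdot)$ is at most $\sqrt\kappa$ times its initial value. For $C\ge\max\{2K+1,C_1\}$, condition (5) therefore implies (10) in every cycle, and the iterates converge. ∎

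## C Limitations

The results concern the worst case. We do not show that the periodic orbits are attracting, or that they occur for typical initial points. The absolute constants are large and have not been optimized. For $m\ge\sqrt\kappa$, a factor $\log(\kappa/\tau)$ remains between the exponents of the two bounds.

The nearly matching guarantee is proved only for Min-AM with contractive mixing. For adaptive mixing and for the methods of Theorem 3, we prove only the negative result. Mixing rules that carry information across restarts, sliding-window AM and regularized AM are not covered.
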